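# Angelic Fuzz: Cubic Grades for First-Order, Best-Case Rounding Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical Fuzz bounds the roundoff error of a program by adding up the sensitivities of its rounding operations. Its authors also propose a "may" semantics, in which rounding is non-deterministic and only some execution has to be accurate, and they grade it by the same sum. We ask how accurate the best execution really is when each rounding can go up or down. We consider comparison-free programs on positive reals, without overflow or underflow, to first order in the rounding width $\epsilon$.

If the result is one number, the sum can be replaced by a maximum. If it is a tuple, the sum can be replaced by the $\ell^3$ norm, up to a constant depending on the result type. Thus $n$ roundings of bounded sensitivity cost $O(n^{1/3})\epsilon$, where random choices give $O(n^{1/2})\epsilon$. We turn both bounds into type systems and prove two matching lower bounds. In every IEEE binary format, a program with two outputs and $n$ roundings, each with a bounded effect on the result, can have error $\Omega(n^{1/3})\epsilon$ in every execution. For general two-sided rounding functions, our typing rule is unsound for every exponent above 3.

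## 1 Introduction

When an exact result falls between two floating-point numbers, either neighbor is a reasonable answer. A program with $n$ roundings therefore has up to $2^n$ executions. Worst-case analysis studies the least accurate of them, and probabilistic analysis studies a typical one. We study the most accurate one. Its error is a floor for every rule that chooses between the two neighbors, even a rule tuned to the program and its input.

**Prior work: additive grades.** In the language $\Lambda_{\mathsf{num}}$ of Kellison and Hsu [7], a computation has a graded monadic type. If its roundings have sensitivities $s_1,\dots,s_n$, the grade is proportional to $\sum_k s_k$. Their Section 7.2 defines two monads for non-deterministic rounding. One requires all outcomes to be near the ideal result, and the other requires only one outcome to be near it. Both add grades, so neither lets a later choice repair an earlier one. Random choices do better, and lead to the square-root growth familiar from stochastic rounding [4].

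**Choosing rounding directions: the challenge.** To first order, the error is $\sum_k\delta_kv_k$, where $\delta_k$ is the error of the $k$th rounding and the vector $v_k$ is its influence on the outputs. If the two options for each $\delta_k$ were known in advance, discrepancy theory would give a bound independent of $n$. But each choice changes the later arguments, and hence the later options. A rounding that could have repaired the error may become exact just when it is needed.

**Our work: cubic grades.** We model this feedback as a game in which the vectors are public and the options are chosen by an adaptive adversary. The worst-case value of the game is governed by $(\sum_k|v_k|^3)^{1/3}$. This leads to a change in one typing rule: the grade $sr+q$ of a monadic binding becomes $((sr)^3+q^3)^{1/3}$. For comparison-free programs, the new grade bounds the best-case error up to a constant factor and an $O(\epsilon^2)$ remainder.

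**Outline of paper.** Section 2 fixes the setting. The contributions are:

- A family of type systems $\Lambda^p$, in which grades combine as an $\ell^p$ norm (Section 3).
- An upper bound for the rounding game in every norm and dimension, and a matching planar lower bound for every sequence of vector lengths (Section 4).
- A graded monad on metric spaces, and first-order soundness of $\Lambda^3$ for tuples and of $\Lambda^\infty$ for numbers (Section 5).
- Programs that attain the cubic bound (Section 6).

Sections 7 and 8 discuss related work and open questions.

## 2 A Tour of Best-Case Rounding

### 2.1 Programs and Executions

We use the instance of $\Lambda_{\mathsf{num}}$ from [7, Section 5]. The type $\mathsf{num}$ denotes the positive reals with Olver's distance $|\ln(x/y)|$ [10]. The primitives are exact addition, multiplication, division and square root, and rounding happens only at $\mathsf{rnd}$. Higher-order functions and sums are available, but no primitive compares numbers.

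A *data type* is built from $\mathsf{num}$ by $\times$ and $\otimes$. Taking logarithms identifies the values of a data type $\tau$ having $m$ components with $\mathbb R^m$. Its metric becomes a norm $\|\cdot\|_\tau$, which takes a maximum at $\times$ and a sum at $\otimes$. Hence $\|v\|_\infty\le\|v\|_\tau\le\|v\|_1$. We write $|v|$ for the Euclidean norm.

A *program* is a term of type $M_r\tau$, with $\tau$ a data type, whose free variables have type $\mathsf{num}$. Its *ideal result* is obtained by treating $\mathsf{rnd}$ as the identity.

**Definition 2.1.** A *two-sided rounding of width* $\epsilon$ is a pair of functions $\rho^-,\rho^+$ on the positive reals such that
$$\rho^-(z)\le z\le\rho^+(z)\qquad\text{and}\qquad \ln\big(\rho^+(z)/\rho^-(z)\big)\le\epsilon .$$
In an *execution*, each evaluation of $\mathsf{rnd}\,z$ returns either $\rho^-(z)$ or $\rho^+(z)$. We write $\mathrm{best}(e,x)$ for the least distance between the ideal result of $e$ on input $x$ and the result of an execution.

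The main example is *faithful rounding* in a binary format, ignoring exponent limits. Here $\rho^-$ rounds down and $\rho^+$ rounds up. If $1+u$ is the successor of $1$, the width is $\epsilon=\ln(1+u)$. A representable argument leaves no choice.

### 2.2 Influences

Control flow never depends on a number. Evaluating a program symbolically therefore unfolds it into one straight-line program, say with $n$ roundings. Let $G(x,\delta)\in\mathbb R^m$ be the logarithm of its result when the $k$th rounding multiplies its argument by $\exp(\delta_k)$. The *influence* of that rounding is
$$v_k(x)=\frac{\partial G}{\partial\delta_k}(x,0).$$

**Lemma 2.2 (Linearization).** For each program there is a constant $K$ such that, for all $x$ and $\delta$,
$$\Big\|G(x,\delta)-G(x,0)-\sum_k\delta_kv_k(x)\Big\|_\tau\le K\|\delta\|_\infty^2 .$$

*Proof.* In logarithmic coordinates, each step is either affine or the map $(a,b)\mapsto\ln(\exp a+\exp b)$. These maps have globally bounded first and second derivatives. By the chain rule, so does $G$. Apply Taylor's theorem. ∎

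### 2.3 Why a Cube Root?

Here is the intuition. With one output, one of the two options always moves the error towards zero or leaves it unchanged. With two outputs, an influence may be perpendicular to the current error, and then both options can make it worse.

About $R^2$ perpendicular unit steps push the error out to radius $R$. A program must fix its influences in advance, however. For each step it has to provide about $R$ directions, and make the unwanted roundings exact. This takes about $R^3$ roundings. Section 6 builds such a program, and Section 4 shows that nothing substantially cheaper works.

## 3 The Languages $\Lambda^p$

For $1\le p<\infty$, let $a\oplus_p b=(a^p+b^p)^{1/p}$, and let $a\oplus_\infty b=\max(a,b)$. We measure grades in units of $\epsilon$, so types do not depend on the precision.

**Definition 3.1.** The language $\Lambda^p$ has the terms and rules of $\Lambda_{\mathsf{num}}$, except that rounding and monadic binding are typed by
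$$\frac{\Gamma\vdash v:\mathsf{num}}{\Gamma\vdash\mathsf{rnd}\,v:M_1\mathsf{num}}
\qquad\qquad
\frac{\Gamma\vdash v:M_r\sigma\qquad\Theta,x:_s\sigma\vdash f:M_q\tau}{s*\Gamma+\Theta\vdash\textsf{let-bind}(v,x.f):M_{(sr)\oplus_pq}\,\tau}.$$

The case $p=1$ is the original system. A sequence of roundings with sensitivities $s_1,\dots,s_n$ now receives the grade $\|(s_1,\dots,s_n)\|_p$. For example, Horner's scheme with $n$ fused multiply-adds has grade $n$ in $\Lambda^1$, grade $n^{1/3}$ in $\Lambda^3$, and grade $1$ in $\Lambda^\infty$.

## 4 The Rounding Game

**Definition 4.1.** Vectors $v_1,\dots,v_n\in\mathbb R^m$ are known to two players, and the position starts at $S_0=0$. In round $k$, Adversary chooses an interval $[a,b]$ that contains $0$ and has length at most $1$. Player then chooses $\delta_k\in\{a,b\}$, and the position becomes $S_k=S_{k-1}+\delta_kv_k$. Both see all earlier moves.

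In one dimension, the classical error-feedback rule suffices.

**Lemma 4.2.** If $m=1$, Player can ensure $|S_n|\le\frac12\max_k|v_k|$.

*Proof.* Call this bound $h$, and suppose $S_{k-1}\in[-h,h]$. The two available positions lie on either side of $S_{k-1}$ and are at most $2h$ apart. They cannot both lie outside $[-h,h]$. ∎

### 4.1 A Strategy for Player

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. For a function $w$, we abbreviate $\mathbb E\,w(g)$ to $\mathbb Ew$.

**Theorem 4.3 (Cubic bound).** For every norm $\|\cdot\|$ on $\mathbb R^m$, Player can ensure
$$\|S_n\|\le 2\,\mathbb E\|g\|\cdot\Big(\sum_k|v_k|^3\Big)^{1/3}.$$

The proof builds a potential function backwards from the last round. Call $\varphi:\mathbb R^m\to\mathbb R$ *admissible* if it is convex, is $1$-Lipschitz for $\|\cdot\|$, and satisfies $\varphi\ge\|\cdot\|$. For $v\ne0$, define
$$(F_v\varphi)(x)=\min_{0\le\theta\le1}\ \max\{\varphi(x-\theta v),\ \varphi(x+(1-\theta)v)\}.$$

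**Lemma 4.4 (One round).** Let $\varphi$ be admissible and let $\psi=F_v\varphi$.

1. The function $\psi$ is admissible, and $\psi\ge\varphi$.
2. For every legal interval $[a,b]$, we have $\min\{\varphi(x+av),\varphi(x+bv)\}\le\psi(x)$.
3. On each line parallel to $v$, we have $\psi=\varphi$ outside a segment of length $|v|$.

*Proof.* (1) The maximum is jointly convex in $(x,\theta)$, so its minimum over $\theta$ is convex. It is $1$-Lipschitz in $x$ for each $\theta$, and so is the minimum. It is at least $\varphi(x)$ by convexity of $\varphi$.

(2) Take a minimizing $\theta$. By convexity, $\varphi(x+tv)\le\psi(x)$ for all $t\in[-\theta,1-\theta]$. If neither $a$ nor $b$ were in this interval, we would have $a<-\theta$ and $b>1-\theta$. This contradicts $b-a\le1$.

(3) Let $f(t)=\varphi(x+tv)$. This function is convex and tends to infinity in both directions. Thus $f(t+1)-f(t)$ is continuous, non-decreasing, and zero at some $t_0$. For $t\le t_0$, the choice $\theta=0$ gives $\psi(x+tv)\le f(t)$. For $t\ge t_0+1$, the choice $\theta=1$ does the same. ∎

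So each round raises the potential only on a thin set. The next lemma shows that a large increase on a thin set needs a large gradient.

**Lemma 4.5 (Thin support).** Let $w\ge0$ be Lipschitz. Suppose that on each line in some fixed direction, $w$ vanishes outside a segment of length $\ell\le1$. Then
$$(\mathbb Ew)^2\le\frac{\ell^3}{11}\,\mathbb E|\nabla w|^2 .$$

*Proof.* Rotate coordinates so that the direction is the first axis, and fix the other coordinates. Let $I$ be the segment and $c$ its midpoint. Since $w$ vanishes at the endpoints of $I$,
$$\Big(\int_Iw\Big)^2=\Big(\int_I(t-c)\,w'(t)\,dt\Big)^2\le\frac{\ell^3}{12}\int_I(w')^2 .$$
Let $\gamma$ be the one-dimensional Gaussian density, and let $a$ be the distance from $0$ to $I$. Then
$$\frac{(\max_I\gamma)^2}{\min_I\gamma}\le\frac{\exp\big(-a^2+(a+1)^2/2\big)}{\sqrt{2\pi}}\le\frac{\exp(1)}{\sqrt{2\pi}}<\frac{12}{11}.$$
Hence $(\int w\gamma)^2\le\frac{\ell^3}{11}\int(w')^2\gamma$. Average over the other coordinates and apply Jensen's inequality. ∎

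Convexity limits how much gradient all the rounds can use together.

**Lemma 4.6 (Energy).** If $\varphi\le\psi$ are admissible and $w=\psi-\varphi$, then
$$\mathbb E|\nabla w|^2\le\mathbb E|\nabla\varphi|^2-\mathbb E|\nabla\psi|^2+2\,\mathbb E\big[w(g)\|g\|\big].$$

*Proof.* Almost everywhere,
$$|\nabla w|^2=|\nabla\varphi|^2-|\nabla\psi|^2+2\langle\nabla w,\nabla\psi\rangle .$$
Let $\psi_t$ be a mollification of $\psi$ at scale $t$. It is smooth, convex and $1$-Lipschitz, with bounded second derivatives. In particular, $\Delta\psi_t\ge0$ and $\langle x,\nabla\psi_t(x)\rangle\le\|x\|$. Since $w\ge0$, Gaussian integration by parts gives
$$\mathbb E\langle\nabla w,\nabla\psi_t\rangle=\mathbb E\big[w(g)\big(\langle g,\nabla\psi_t(g)\rangle-\Delta\psi_t(g)\big)\big]\le\mathbb E\big[w(g)\|g\|\big].$$
As $t\to0$, the gradients $\nabla\psi_t$ stay bounded and converge to $\nabla\psi$ almost everywhere. Dominated convergence completes the proof. ∎

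*Proof of Theorem 4.3.* Discard zero vectors and rescale so that $\sum_k|v_k|^3=1$. Then each $|v_k|$ is at most $1$. Put
$$\varphi_n=\|\cdot\|,\qquad\varphi_{k-1}=F_{v_k}\varphi_k,\qquad V=\varphi_0(0),\qquad\mu=\mathbb E\|g\|.$$
By Lemma 4.4(2), Player can keep $\varphi_k(S_k)\le V$ in every round. It remains to show that $V\le2\mu$.

Let $w_k=\varphi_{k-1}-\varphi_k$, and let $W=\sum_kw_k=\varphi_0-\|\cdot\|$. Since $\varphi_0$ is $1$-Lipschitz, $W\le V$ everywhere. Since it is convex, Jensen's inequality gives
$$V\le\mathbb E\varphi_0=\mu+\mathbb EW.$$

Any gradient $\xi$ of the norm satisfies $|\langle\xi,y\rangle|\le\|y\|$ for all $y$. Taking $y=g$ and averaging gives $|\xi|\sqrt{2/\pi}\le\mu$. Therefore, when we sum Lemma 4.6 over $k$, the right side telescopes and yields
$$\sum_k\mathbb E|\nabla w_k|^2\le\frac\pi2\mu^2+2V\mu .$$
By Lemma 4.4(3), Lemma 4.5 and the Cauchy–Schwarz inequality,
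$$V-\mu\le\sum_k\mathbb Ew_k\le\sum_k\Big(\frac{|v_k|^3}{11}\Big)^{1/2}\big(\mathbb E|\nabla w_k|^2\big)^{1/2}\le\Big(\frac{\pi\mu^2/2+2V\mu}{11}\Big)^{1/2}.$$
If $V>2\mu$, the left side exceeds $V/2$. The right side is then at most $V\sqrt{(\pi/8+1)/11}<V/2$, a contradiction. ∎

### 4.2 A Strategy for Adversary

In the Euclidean plane, Theorem 4.3 gives the constant $\sqrt{2\pi}$. Only this constant can be improved, whatever the lengths of the vectors and their order.

**Theorem 4.7.** For all $\ell_1,\dots,\ell_n>0$ there are $v_k\in\mathbb R^2$ with $|v_k|=\ell_k$ such that Adversary can force $|S_n|>\|\ell\|_3/5$. Adversary needs only intervals of length exactly $1$.

*Proof.* Let $R=\|\ell\|_3/5$, and let $C_n$ be the closed disc of radius $R$ about $0$. We choose the vectors in reverse order. Given $C_k$ and $v_k$, let
$$C_{k-1}=\big(C_k\cap(C_k-v_k)\big)+[0,v_k].$$
This is the union of all translates of the segment $[0,v_k]$ that lie in $C_k$. It is compact, convex, and possibly empty.

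*Adversary wins if $C_0$ is empty.* Suppose $S_{k-1}\notin C_{k-1}$, and let $J=\{t:S_{k-1}+tv_k\in C_k\}$. If $0\in J$, then $J$ has length less than $1$, and Adversary plays a unit interval whose interior contains $J$. Otherwise one of $[-1,0]$ and $[0,1]$ is disjoint from $J$, and Adversary plays that one. In both cases $S_k\notin C_k$.

*Choosing a direction.* We show that $v_k$ can be chosen so that $C_{k-1}$ is empty or
$$\operatorname{area}(C_{k-1})\le\operatorname{area}(C_k)-\frac{\ell_k^3}{24R}.$$
We may assume that $C_k$ is nonempty and $\ell_k\le2R$. Put $\alpha=\ell_k/(2R)\le1$. Let $h(\theta)\le R$ be the support function of $C_k$ in direction $\theta$. The function
$$B(\theta)=h(\theta+\alpha)+h(\theta-\alpha)-2h(\theta)\cos\alpha$$
has mean at most $2(1-\cos\alpha)R\le\alpha^2R$. Choose $\theta$ with $B(\theta)\le\alpha^2R$, and take $v_k$ perpendicular to direction $\theta$.

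Suppose $C_{k-1}$ is nonempty. Among the translates of $[0,v_k]$ in $C_k$, take one that is highest in direction $\theta$, at height $h(\theta)-d$. Its two endpoints show that
$$h(\theta+\alpha)+h(\theta-\alpha)\ge2(h(\theta)-d)\cos\alpha+\ell_k\sin\alpha .$$
Since $\sin\alpha\ge5\alpha/6$, we obtain
$$2d\ge\ell_k\sin\alpha-\alpha^2R\ge\frac{\ell_k^2}{6R}.$$
This segment and a highest point of $C_k$ span a triangle in $C_k$ whose interior misses $C_{k-1}$. Its area is $\ell_kd/2\ge\ell_k^3/(24R)$, as required.

If $C_0$ were nonempty, the total area lost would be at least $125R^2/24$. This exceeds the area $\pi R^2$ of the disc. ∎

## 5 Denotational Semantics and Error Soundness

### 5.1 A Graded Monad of Rounding Trees

As in [7], we work with extended pseudo-metric spaces and non-expansive maps, with $0\cdot\infty=0$. A set of possible outcomes does not record the effect of each separate rounding, so we interpret computations as trees.

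**Definition 5.1.** Trees over a metric space $A$ are generated inductively by two constructors. A tree is either $\mathsf{leaf}(a)$ with $a\in A$, or $\mathsf{node}(z,\kappa)$, where $z>0$ and $\kappa$ maps positive reals to trees. A node rounds $z$ and continues with $\kappa(y)$ if the answer is $y$. Define the ideal value $\iota$ and the weight $\omega$ by
$$\iota(\mathsf{leaf}(a))=a,\qquad\iota(\mathsf{node}(z,\kappa))=\iota(\kappa(z)),$$
$$\omega(\mathsf{leaf}(a))=0,\qquad\omega(\mathsf{node}(z,\kappa))=\operatorname{Lip}(\iota\circ\kappa)\oplus_p\omega(\kappa(z)).$$
The space $T^p_rA$ consists of the trees of weight at most $r$, with distance $d(t,t')=d_A(\iota t,\iota t')$.

Thus $\omega$ is the $\ell^p$ norm of the Lipschitz constants along the *ideal path*, on which each rounding returns its argument.

**Lemma 5.2.** The spaces $T^p_rA$ form a strong monad graded by $([0,\infty],\oplus_p,0)$. If $D_s$ scales a metric by $s$, the identity is a non-expansive map $D_sT^p_rA\to T^p_{sr}D_sA$.

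*Proof.* The unit is $\mathsf{leaf}$, and subsumption is inclusion. A non-expansive map acts by relabeling leaves, which cannot increase a Lipschitz constant. The strength pairs every leaf with a fixed value, which leaves these constants unchanged. Scaling the metric by $s$ multiplies them by $s$.

Multiplication grafts the trees at the leaves of $t\in T^p_qT^p_rA$ onto $t$. The new ideal path is that of $t$ followed by that of $\iota t$. On the first part the Lipschitz constants are unchanged, because distance in $T^p_rA$ is distance between ideal values. The new weight is therefore $\omega(t)\oplus_p\omega(\iota t)\le q\oplus_pr$.

On ideal values, each of these maps acts as the identity or as the given non-expansive map. So all of them are non-expansive. The required equations are those of the free monad of trees on sets. ∎

### 5.2 Interpreting the Language

Interpret $M_r$ by $T^p_r$. Interpret $\mathsf{rnd}$ by $z\mapsto\mathsf{node}(z,\mathsf{leaf})$, which is non-expansive and has weight $1$. The other monadic clauses of [7, Section 4.3] use only the maps of Lemma 5.2. They therefore interpret every derivation of $\Lambda^p$.

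**Lemma 5.3.** If a program has type $M_r\tau$ in $\Lambda^p$, then on every input $x$ the sequence $(\|v_k(x)\|_\tau)_k$ has $\ell^p$ norm at most $r$.

*Proof.* Symbolic evaluation uses only $\beta$-rules and monad laws, and these preserve the tree. So the program denotes the tree of its straight-line form. At the $k$th node of the ideal path, the map $\iota\circ\kappa$ is, in logarithmic coordinates, the restriction of $G(x,\cdot)$ to the $k$th axis. Its Lipschitz constant is at least $\|v_k(x)\|_\tau$. The weight of the tree is at most $r$. ∎

### 5.3 Error Soundness

**Theorem 5.4 (Best-case error).** Let $e$ be a program with result type $\tau$, and let $K$ be its constant from Lemma 2.2. For every input $x$ and every two-sided rounding of width $\epsilon$,
$$\mathrm{best}(e,x)\le2\,\mathbb E\|g\|_\tau\Big(\sum_k|v_k(x)|^3\Big)^{1/3}\epsilon+K\epsilon^2 .$$
If $\tau=\mathsf{num}$, then also $\mathrm{best}(e,x)\le\frac12\max_k|v_k(x)|\,\epsilon+K\epsilon^2$.

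*Proof.* Run the program alongside the game for $v_1(x),\dots,v_n(x)$. When the $k$th rounding receives the argument $z$, let Adversary play
$$\Big[\ \epsilon^{-1}\ln\frac{\rho^-(z)}z,\ \ \epsilon^{-1}\ln\frac{\rho^+(z)}z\ \Big].$$
This move is legal by Definition 2.1. Round in the direction that Player chooses. By Lemma 2.2, the logarithmic error is within $K\epsilon^2$ of $\epsilon S_n$. Apply Theorem 4.3, or Lemma 4.2 when $\tau=\mathsf{num}$. ∎

For an $m$-fold $\times$-product, $\mathbb E\|g\|_\tau\le\sqrt{2\ln(2m)}$. For every data type with $m$ components, $\mathbb E\|g\|_\tau\le m$ and $|v|\le\sqrt m\,\|v\|_\tau$. Together with Lemma 5.3, this gives soundness.

**Corollary 5.5 (Error soundness).** For every input $x$ and every two-sided rounding of width $\epsilon$:

1. If $e$ has type $M_r\tau$ in $\Lambda^3$ and $\tau$ has $m$ components, then $\mathrm{best}(e,x)\le2m^{3/2}r\epsilon+K\epsilon^2$.
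2. If $e$ has type $M_r\mathsf{num}$ in $\Lambda^\infty$, then $\mathrm{best}(e,x)\le r\epsilon/2+K\epsilon^2$.

*Remark (The remainder is needed).* Use faithful rounding and let $c=\sqrt{1+u}$. Compute $y_k=\mathsf{rnd}\,c$ for $k=1,\dots,n$, and return $\prod_k(y_k/c+c/y_k)$. This program has grade $2$ in $\Lambda^\infty$. Every execution has error $n\ln\cosh(\epsilon/2)\approx n\epsilon^2/8$.

## 6 Case Studies: Programs with No Accurate Execution

Both constructions use monomials with dyadic rational exponents. These can be written with multiplication, division and square root. The typed sensitivity in each variable is the absolute value of its exponent. For a vector $a=(a_1,a_2)$, we write $y^a$ for the pair $(y^{a_1},y^{a_2})$, and we multiply pairs componentwise.

### 6.1 IEEE Arithmetic

A fixed floating-point grid might seem much weaker than an adaptive adversary. It nevertheless forces the same growth.

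**Theorem 6.1.** For every $n$ there is a program with one input, result type $\mathsf{num}\times\mathsf{num}$ and at most $n$ roundings, with the following properties.

1. Every influence satisfies $\|v_k(x)\|_\infty\le2$ on every input $x$.
2. In every binary format, every faithful execution on the input $1+u$ has error at least $(n^{1/3}/12-1)\,\epsilon$.

*Proof.* Let $R=(n/576)^{1/3}$. We may assume $R\ge1$, since otherwise the claimed bound is negative.

*A planar graph.* We build a layered acyclic graph whose nodes are points of the plane. Each internal node $P$ will be the midpoint of its two children $P',P''$, with $|P'-P''|\le1$. The root is the origin $O$, and its children are $(\pm\frac12,0)$.

Suppose the current layer consists of $N$ equally spaced points on the circle of radius $r\ge\frac12$ about $O$. If $r\ge R$, stop and make these points sinks. Otherwise, let $N'$ be the power of two with $8r\le N'<16r$. The radii increase, so $N$ divides $N'$. Circumscribe a regular $N'$-gon that touches the circle at every current point. Its vertices form the next layer, and the children of $P$ are the ends of the side through $P$.

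The side length is $\sigma=2r\tan(\pi/N')$. Since $t\le\tan t\le4t/\pi$ on $[0,\pi/4]$, we have $\frac13<\sigma\le1$. The squared radius grows by $\sigma^2/4>1/36$ at each layer. Hence at most $36R^2-8$ layers have radius in $[\frac12,R)$, and each has at most $16R$ points. Including the root, there are at most $576R^3=n$ internal nodes.

For a sink $P$, let $\bar P$ be a nearest point of $\mathbb Z^2$. For an internal node, let $\bar P=(\bar P'+\bar P'')/2$. By induction, $\|\bar P-P\|_\infty\le\frac12$ at every node.

*The program.* Let $z_O$ be the input $x$. For every other node, let $z_P$ be the product of the numbers sent to $P$. An internal node computes
$$y_P=\mathsf{rnd}\sqrt{z_P}.$$
It sends $y_P$ to $P'$ and $z_P/y_P$ to $P''$. The result is the product of $z_P^{\bar P}$ over all sinks $P$.

*Its influences.* The two numbers sent by $P$ have logarithms $\frac12\ln z_P\pm\delta_P$. Weighted by $\bar P'$ and $\bar P''$, they add up to $\bar P\ln z_P+\delta_P(\bar P'-\bar P'')$. Summing layer by layer gives
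$$G(x,\delta)=\bar O\ln x+\sum_{P\text{ internal}}\delta_P\,(\bar P'-\bar P'').$$
Since $\|\bar P'-\bar P''\|_\infty\le2$, this proves (1).

*Its executions.* Let $x=1+u$. We claim that in each layer one node has $z_P=1+u$ and all others have $z_P=1$. This holds at the root. A node with $z_P=1$ rounds exactly and sends $1$ to both children. If $z_P=1+u$, its square root lies strictly between the adjacent floats $1$ and $1+u$. Whichever is chosen, one child receives $1+u$ and the other receives $1$. This proves the claim.

Every execution therefore returns $(1+u)^{\bar P}$ for some sink $P$, while the ideal result is $(1+u)^{\bar O}$. The error is
$$\|\bar P-\bar O\|_\infty\,\epsilon\ge(R/\sqrt2-1)\,\epsilon\ge(n^{1/3}/12-1)\,\epsilon .\qquad∎$$

### 6.2 Optimality of the Typing Rule

The influences in Theorem 6.1 are small because $y_P$ and $z_P/y_P$ partly cancel, and types do not see this cancellation. For general two-sided roundings, we can make the typed sensitivities small as well.

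**Theorem 6.2.** For all $\ell_1,\dots,\ell_n>0$ there is a closed program with $n$ roundings such that:

1. For every $p$, it has type $M_{2\|\ell\|_p}(\mathsf{num}\times\mathsf{num})$ in $\Lambda^p$.
2. For every $0<\epsilon\le1$, there is a two-sided rounding of width $\epsilon$ under which every execution has error at least $\|\ell\|_3\,\epsilon/8$.

*Proof.* Take the vectors $v_k$ and Adversary's strategy from Theorem 4.7. Let $\bar v_k$ be a close dyadic approximation of $v_k$. Let $\eta\le\frac14$ be a small power of two, and put $\eta_j=8^{-j}\eta$. The program computes
$$y_k=\mathsf{rnd}\Big(2^k\prod_{j<k}(y_j/2^j)^{\eta_j}\Big)\qquad(k=1,\dots,n)$$
and returns $\prod_ky_k^{\bar v_k}$. In the ideal run, $y_k=2^k$.

(1) The typed sensitivity of the remaining computation in $y_j$ is
$$s_j=\|\bar v_j\|_1+\eta_j\sum_{k>j}s_k .$$
As $\eta\to0$ and $\bar v_j\to v_j$, this tends to $\|v_j\|_1\le\sqrt2\,\ell_j$. So we can arrange $s_j\le2\ell_j$ for all $j$.

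(2) For a play of the game against Adversary's strategy, define
$$c_k=\sum_{j<k}\eta_jt_j,\qquad t_k=c_k+\delta_k .$$
By induction, $|c_k|\le\eta$ and $|t_k|\le2$. If two plays first differ in round $j<k$, their values of $t_j$ differ by exactly $1$. Their values of $c_k$ then differ by at least $\eta_j-4\sum_{i>j}\eta_i>0$. Since also $\epsilon|c_k|<\frac12\ln2$, the number
$$z=2^k\exp(\epsilon c_k)$$
determines both $k$ and the first $k-1$ moves.

If Adversary next plays $[a,b]$, set $\rho^-(z)=z\exp(\epsilon a)$ and $\rho^+(z)=z\exp(\epsilon b)$. On all other numbers let both functions be the identity. This is a two-sided rounding of width $\epsilon$. Its executions correspond to plays, with $y_k=2^k\exp(\epsilon t_k)$.

The logarithmic error is $\epsilon\sum_kt_k\bar v_k$, and
$$\Big|\sum_kt_k\bar v_k-S_n\Big|\le\sum_k\big(\eta|\bar v_k|+|\bar v_k-v_k|\big).$$
The right side can be made arbitrarily small, independently of $\epsilon$. Finally, $\|S_n\|_\infty>\|\ell\|_3/(5\sqrt2)$ and $5\sqrt2<8$. ∎

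**Corollary 6.3.** Call $\Lambda^p$ *sound for pairs* if there is a constant $C$ with the following property. Every program $e$ of type $M_r(\mathsf{num}\times\mathsf{num})$ has a constant $K$ such that $\mathrm{best}(e,x)\le Cr\epsilon+K\epsilon^2$ for all inputs, all $\epsilon>0$, and all two-sided roundings of width $\epsilon$. Then $\Lambda^p$ is sound for pairs if and only if $p\le3$.

*Proof.* For $p\le3$, combine Lemma 5.3 and Theorem 5.4 with $\|\cdot\|_3\le\|\cdot\|_p$. For $p>3$, apply Theorem 6.2 with every $\ell_k=1$ and let $\epsilon\to0$. This forces $C\ge n^{1/3-1/p}/16$ for all $n$, which is impossible. ∎

## 7 Related Work

**Type systems.** The language, the may semantics, and the idea of measuring computations by their ideal values are due to Kellison and Hsu [7]. The interaction of graded monads with scaling follows Gaboardi et al. [6]. Bunched Fuzz [14] uses $\ell^p$ norms for distances on data, whereas we use them to combine effects.

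**Rounding error analysis.** Linearizing a program in its rounding errors is classical; see Stummel [13]. Connolly, Higham and Mary [4] prove square-root bounds for stochastic rounding. In our game, choosing each $\delta_k$ with mean zero gives $\mathbb E|S_n|^2\le\frac14\sum_k|v_k|^2$. This is the best earlier bound we know for the game, and Theorem 4.3 improves its growth in every fixed dimension. Lemma 4.2 is the argument behind first-order sigma-delta quantization [5].

**Discrepancy.** With all intervals known in advance, our game becomes a problem of linear discrepancy [9], and the bound depends only on the dimension and the longest vector [3]. If Adversary instead picks the vectors adaptively, perpendicular moves force growth $\sqrt n$, as in Spencer's balancing game [12]. Our polygons use the same moves. Against an oblivious adversary, online signing achieves $O(\sqrt{\log n})$ [1, 8]. Those results do not apply here, because the options depend on earlier choices.

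**Proof techniques.** Working backwards through convex bodies, retaining their long chords, and controlling them with Gaussian measure comes from Banaszczyk [2]. His construction also lengthens the chords, which is unavailable when a rounding may be exact. Obtaining a cube root from two potentials and Cauchy–Schwarz follows the maximum-overhang argument of Paterson et al. [11].

## 8 Conclusion and Future Directions

For comparison-free programs and to first order, best-case rounding errors combine by a maximum when there is one output and by the cubic norm when there are several. A change to one typing rule captures both laws.

Three questions remain. First, Theorem 6.1 shows that the growth rate in terms of influences is sharp in IEEE arithmetic, but Corollary 6.3 uses roundings that need not come from a number format. We do not know whether a typing exponent above 3 is sound for IEEE rounding alone. Second, we have not determined the best dependence on the number of outputs. Third, our strategy uses all the influences on the given input. It proves that an accurate execution exists, and leaves open how efficiently one can be found.
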